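# Multi-Player LQR State Feedback With Varying Delay Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized LQR state feedback has an efficient Riccati solution when communication delays are constant and no longer than physical propagation delays. We show that independent random delays make the problem intractable, although it stays partially nested and convex. Suppose first that all past delays are acknowledged to all players. For every non-degenerate, finitely supported rational delay law, the optimal cost on a tree of $N$ players is PSPACE-hard to approximate within $2^{N^{1-\eta}}$, for every $\eta>0$. Designing for the largest delay achieves $2^{O(N)}$. With a fixed number of players the problem reduces in polynomial time to the centralized Riccati equation. Without such acknowledgments, fourteen players suffice for hardness. Approximation is then PSPACE-hard if the probability of a one-step lag is part of the input, and exact computation is #P-hard if that probability is $1/2$. The inapproximability results use ill-conditioned plants.

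## 1. Introduction

Much of optimal decentralized control consists of finding information structures that make synthesis convex. The standard ones are partial nestedness (Ho and Chu, 1972) and quadratic invariance (Rotkowitz and Lall, 2006). For constant communication delays, convexity comes with efficient algorithms. Lamperski and Lessard (2015) solve the $N$-player state feedback problem by Riccati recursions on an information graph with at most $N^2$ nodes. Kashyap and Lessard (2022) treat output feedback for dynamically decoupled agents.

Under random communication, explicit solutions are known for particular architectures. Chang and Lall (2011) solve a two-player problem over an acknowledged erasure channel. Asghari et al. (2016) and Ouyang et al. (2018) treat local controllers that report to one remote controller over unreliable links. Matni, Lamperski and Doyle (2014) study two players whose delays vary but never exceed the physical propagation delay, and who both know the current delay regime. They ask for two extensions: to several players, and to players who do not know the global delay regime. Both extensions preserve partial nestedness, so one might expect efficient solutions.

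Known hardness results do not say otherwise. They concern discrete or nonconvex decision problems (Papadimitriou, 1985; Papadimitriou and Tsitsiklis, 1986; Bernstein et al., 2002; see Blondel and Tsitsiklis, 2000). The PSPACE-hard multistage programs of Dyer and Stougie (2006) let decisions influence the probabilities. We know of no such result for a partially nested LQG problem.

We prove that neither extension has an efficient general solution unless P = PSPACE. In the table, *global* means that all past delays are acknowledged to everyone. *Local* means that a player knows only the delays that it has observed or that have been reported to it over the network. Upper bounds take the centralized Riccati solution as given.

| Delay information | Fixed number of players | Arbitrary number of players |
|---|---|---|
| Global | Polynomial time | PSPACE-complete, and PSPACE-hard to approximate |
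| Local | PSPACE-hard to approximate, for $N=14$ | PSPACE-hard to approximate |

With global information there is a dichotomy in the common law of the link delays. A point mass gives a polynomial problem, and every other finitely supported rational law gives a PSPACE-hard one, already on trees. Unless the polynomial hierarchy collapses, good delay-scheduled linear controllers do not even have short descriptions. The local result holds for networks of constant links and links that lag by one step with a probability given in the input.

Our first reduction makes optimal hedging against late messages play a quantified Boolean formula. Our second stores the two stacks of a machine in what the players know about one another's delays. Several ingredients are borrowed:

- The decomposition by disturbances follows Lamperski and Lessard (2015).
- Our linear systems are span programs (Karchmer and Wigderson, 1993), and the flow and cut argument is the usual one for connectivity (Belovs and Reichardt, 2012).
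- Ignoring the direction of a deterministic machine's moves comes from Lewis and Papadimitriou (1982).
- Chains of possibly late messages recall Rubinstein (1989).

Succinct ill-conditioned linear systems are known to be PSPACE-hard (Fefferman and Lin, 2018). The task here is to generate them from independent delays alone.

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives the reductions. Section 5 concludes. The supporting statements are proved in the Appendix.

## 2. Problem Formulation

### 2.1 Notation

We write $x_{s:t}$ for $x_s,\dots,x_t$, and $\mathbf 1_p$ for the unit vector in coordinate $p$. For random vectors, $\langle u,v\rangle=\mathbb E[u^\top v]$ and $\|u\|_2^2=\langle u,u\rangle$.

Matrix entries and probabilities are rational and written in binary. Delays are written in unary. The size of an instance is $S$. To approximate $J$ within a factor $\rho$ is to return a number in $[J,\rho J]$.

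### 2.2 The $N$-player problem

The players are the nodes of a strongly connected directed graph with link set $E$. Link $(j,i)$ has delays $d^{ji}_t\in\{1,\dots,D^{ji}\}$, $t\ge1$, where $D^{ji}$ has positive probability. Delays are independent across links and i.i.d. in time. Subsystem $i$ obeys

$$x^i_{t+1}=A_{ii}x^i_t+\sum_{(j,i)\in E}A_{ij}x^j_{t+1-D^{ji}}+B_iu^i_t+w^i_{t+1},\tag{1}$$

with $x^i_0=w^i_0$ and $x^i_t=0$ for $t<0$. The vectors $w^i_t\sim\mathcal N(0,W^i)$ are independent of one another and of the delays. Physical influence thus crosses a link no faster than the slowest message. Including the delayed states in the state vector gives $x_{t+1}=Ax_t+Bu_t+w_{t+1}$.

At time $t$, player $i$ receives everything that $j$ knew at time $t-d^{ji}_t$. Let $\rightsquigarrow$ be the reflexive, transitive relation on player–time pairs, with nonnegative times, generated by

$$(i,t-1)\rightsquigarrow(i,t),\qquad (j,t-d_t^{ji})\rightsquigarrow(i,t).$$

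The input $u^i_t$ is a Borel function of the states $\{x^j_s:(j,s)\rightsquigarrow(i,t)\}$ and of delay information $\mathcal D^i_t$. We consider two models.

- **Global:** $\mathcal D^i_t$ consists of all delays $d_{1:t}$.
- **Local:** $\mathcal D^i_t$ consists of the delays $d^{lj}_s$ on links into $j$, for all $(j,s)\rightsquigarrow(i,t)$.

In the local model, packets carry time stamps and forward all earlier ones, but there is no separate acknowledgment channel.

**Problem 2.1.** Find the infimum $J^*$, over such policies, of

$$\limsup_{L\to\infty}\frac1L\,\mathbb E\sum_{t=0}^{L-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$

We assume that $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(Q^{1/2},A)$ is detectable. Let $X$ be the stabilizing solution of the centralized Riccati equation. In upper bounds, $X$ is taken to be rational and supplied with the instance. In all our hard instances it is rational and computable in polynomial time.

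## 3. Main Results

### 3.1 Effective delay

Following Matni et al. (2014), the *effective delay* of a link is the age of the newest information that it has delivered:

$$e_t^{ji}=\min_{0\le a<t}\big(d^{ji}_{t-a}+a\big).$$

For $t\ge\max(1,D^{ji}-1)$, the probability that it takes its largest value $D^{ji}$ is

$$\theta^{ji}=\prod_{a=1}^{D^{ji}-1}\mathbb P(d^{ji}_1>a).$$

We have $\theta^{ji}<1$ exactly when the delay is not constant. Let $T$ be the diameter of the graph with link lengths $D^{ji}$.

### 3.2 Partial nestedness

**Definition 3.1.** Fix a source player $i$ and a vector $f$ in the state space of subsystem $i$. Player $j$ is *informed* at time $t$ if $(i,0)\rightsquigarrow(j,t)$. A *response* is a sequence $\varphi_t$ such that $\varphi^j_t$ is a function of $\mathcal D^j_t$ and vanishes unless $j$ is informed at time $t$. Its cost is

$$\mathbb E\sum_{t\ge0}\big(\zeta_t^\top Q\zeta_t+\varphi_t^\top R\varphi_t\big),\qquad \zeta_0=f,\quad\zeta_{t+1}=A\zeta_t+B\varphi_t .$$

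Let $v_i(f)$ be the infimum of this cost.

**Lemma 3.1.** In both models the problem is partially nested. Write $W^i=\sum_f ff^\top$ with linearly independent vectors $f$. Then

$$J^*=\sum_i\sum_f v_i(f).$$

The optimum is attained by a policy that is linear in the noise for each realization of the delays.

*Proof.* See Appendix.

Problem 2.1 is therefore a convex quadratic problem. Signaling and nonlinear policies play no part in what follows.

### 3.3 Upper bounds

Let $\bar J$ be the optimal cost when every delay is fixed at its largest value. The corresponding controller can be implemented in either model by buffering.

**Proposition 3.1.**

1. In both models, $J^*\le\bar J\le J^*/\prod_{(j,i)\in E}\theta^{ji}$.
2. With constant delays, the optimal cost is computable in polynomial time.
3. In the global model, $J^*$ is computable in time polynomial in $S$ and $(T+1)^N$. Deciding whether $J^*$ is at most a given rational is in PSPACE.

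*Proof.* See Appendix.

### 3.4 Hardness

Call an instance *elementary* if $A_{ij}=0$ for $i\neq j$, each $A_{ii}$ is nilpotent, $R=I$, and the only noise is a scalar entering one subsystem, the *hub*. The subsystems are then coupled only through $Q$.

A *scheduled linear controller* is an admissible policy $u_t=\sum_kG_{k,t}w_{t-k}$ with delay-dependent coefficients, subject to one restriction. For $k\le T$ and all large $t$, the matrices $G_{k,t}$ are rational, and a fixed Boolean circuit computes them from a window of recent delays. The *size* of the controller is the size of this circuit.

**Theorem 3.1 (global information).** Fix $\eta\in(0,1)$. Fix a rational law $\mu$ on finitely many positive integers that is not a point mass. Consider elementary instances on trees, with links in both directions, in which every link has delay law $\mu$.

1. Approximating $J^*$ within $2^{N^{1-\eta}}$ is PSPACE-hard. Deciding whether $J^*$ is at most a given rational is PSPACE-complete.
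2. If every such instance has a scheduled linear controller of size polynomial in $S$ and cost at most $2^{N^{1-\eta}}J^*$, then $\mathrm{PSPACE}=\Sigma_2^p$.

**Theorem 3.2 (local information).** Fix $\eta\in(0,1)$. Consider elementary instances with $N=14$ in which each link either has constant delay, or has delay $2$ with probability $\delta$ and delay $1$ otherwise. Let $\delta$ be part of the input. Approximating $J^*$ within $2^{S^{1-\eta}}$ is PSPACE-hard.

**Theorem 3.3 (local information, fair coins).** For the instances of Theorem 3.2 with $\delta=1/2$, computing $J^*$ exactly is #P-hard under Turing reductions. This holds even when the zero input is within a factor $2$ of optimal.

*Proofs.* See Section 4.

**Remark 3.1.** The exponent in Theorem 3.1 is nearly sharp. By Proposition 3.1, buffering is within $2^{O(N)}$ of optimal on these trees. Likewise, the instances built for Theorem 3.2 have fourteen random links, so buffering is within $\delta^{-14}$. The gap there requires a small $\delta$.

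**Remark 3.2.** With global information, the instances of Theorems 3.2 and 3.3 are solvable in polynomial time, by Proposition 3.1. Their hardness is caused entirely by the missing acknowledgments.

**Remark 3.3.** These are worst-case statements. Theorems 3.1 and 3.2 give exponentially large weight to exponentially rare delay patterns. They do not exclude good approximations for well-conditioned plants. Theorem 3.3 covers such plants, but only for exact computation.

## 4. Derivation of the Hardness Results

### 4.1 Deadline problems

A *deadline problem* consists of a network with a hub, a target vector $c$, a weight $\Gamma>0$, and finitely many scalar inputs $u_\nu$. Input $\nu$ has an owner $j_\nu$, a deadline $t_\nu$ and a column $h_\nu$. It is *admissible* if it is a function of $\mathcal D^{j_\nu}_{t_\nu}$ that vanishes unless $j_\nu$ is informed at time $t_\nu$, the source being the hub. The *value* of the problem is

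$$\min\ \Gamma\|r\|_2^2+\sum_\nu\|u_\nu\|_2^2,\qquad r=c+\sum_\nu h_\nu u_\nu .\tag{2}$$

**Lemma 4.1.** Given a deadline problem with unary deadlines, one can construct in polynomial time an elementary instance on the same network whose optimal cost is (2). Its matrix $X$ is rational and computable in polynomial time.

*Proof.* See Appendix.

It therefore suffices to construct hard deadline problems.

### 4.2 Global delay information

Let $\Phi$ be a quantified Boolean formula. Its variables $\sigma_1,\dots,\sigma_n\in\{\pm1\}$ are quantified in this order, and its quantifier-free part $F$ is a conjunction of $q$ clauses. Deciding $\Phi$ is PSPACE-complete (Stockmeyer and Meyer, 1973). The literal $(k,\tau)$ is true when $\sigma_k=\tau$, and we call $k$ its *level*.

We use the following inputs:

- a scalar *bet* $s_k$ for each existential $k$, with $s_k=0$ for universal $k$;
- vectors $g_1,\dots,g_n\in\mathbb R^{n+1}$, with coordinates indexed by $0,\dots,n$;
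- for each literal $\ell$, a vector $y_\ell\in\mathbb R^{n+1}$ and a scalar $v_{C,\ell}$ for each clause $C\ni\ell$. These are the *inputs of $\ell$*.

Put $a=(1,s_1,\dots,s_n)+\sum_kg_k$. The residual $r$ consists of

$$r_{k,\tau}=g_k-\tau a_k\mathbf 1_0-y_{(k,-\tau)},\qquad r_C=a_0-\sum_{\ell\in C}v_{C,\ell},\tag{3}$$

for all $k$, all $\tau=\pm1$ and all clauses $C$. Let $M=(7n+q)4^n$.

**Lemma 4.2.**

1. Suppose $\Phi$ is true. There are bets $s_k=s_k(\sigma_{1:k-1})$ with $|s_k|\le2^n$ such that, for every $\sigma$, one can achieve $r=0$ with zero inputs for the false literals and total squared input at most $M$.
2. Given any bets with $|s_k|\le2^n$ and any level, one can achieve $r=0$ with zero inputs for all literals at other levels and total squared input at most $M$.
3. If $F(\sigma)$ is false and the inputs of the false literals vanish, then
$$\Big(1+\sum_k\sigma_ks_k\Big)^2\le(n+1)^2\|r\|^2 .$$

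*Proof.* See Appendix.

Independent delays will rarely resemble a truth assignment. Part 2 makes the common delay patterns free, so that the cost is dominated by patterns with exactly one late literal per level.

**Proof of Theorem 3.1.**

*The tree.* Let $D$ be the largest value of $\mu$, and let $\theta\in(0,1)$ be the common value of $\theta^{ji}$. Let $m$ be an integer to be chosen, and put $\delta=\theta^m$.

Start with a path of $n-1$ links from the hub, called the *spine*. For each literal at level $k$, attach $m$ new paths to the spine node at depth $k-1$, each ending in a leaf at depth $n$. Then $N=n+mn(n+1)$.

Call a link from depth $k-1$ to depth $k$ *slow* if its effective delay at time $kD-1$ is $D$. This event depends only on the link's delays in the *window* $(k-1)D<t<kD$. These events are independent, and each has probability $\theta$.

A node at depth $k$ is always informed by time $kD$. It is uninformed at time $kD-1$ exactly when all $k$ links leading to it are slow. This follows by induction on $k$. If the parent is informed before time $(k-1)D$, the child is informed by $kD-1$. If the parent is first informed at $(k-1)D$, the child is uninformed at $kD-1$ exactly when the link is slow.

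*The inputs.* The hub owns $s_k$ with deadline $(k-1)D$, and owns the $g_k$ with deadline $nD-1$. Each of the $m$ leaves of $\ell$ owns a copy of the inputs of $\ell$, with deadline $nD-1$. In (3), $y_\ell$ and $v_{C,\ell}$ stand for the sums of these copies.

A literal is *late* if none of its leaves is informed by the deadline. It is *suspect* if the first links of its $m$ paths are all slow. A late literal is suspect. A literal at level $k$ is suspect with probability $\delta$, and everyone knows by time $kD-1$ whether it is.

Prescribe one literal at each level. The probability that all of them are late is

$$p=\theta^{n-1}\delta^{n(n+1)/2}.$$

Set $\Gamma=1/(p\delta)$.

*True formulas have small cost.* If a level has exactly one suspect literal, define $\sigma_k$ there by declaring that literal false. As long as all earlier levels are of this kind, bet as in Lemma 4.2(1). Otherwise bet zero. At time $nD-1$ there are three cases.

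- Some level has no late literal. Apply Lemma 4.2(2) at the first such level, using one informed leaf of each of its literals.
- Every level has a late literal, and no level has two suspects. Then $\sigma$ is fully defined and no true literal is late. Apply Lemma 4.2(1).
- Every level has a late literal, and some level has two suspects. Set the remaining inputs to zero. Then $\|r\|^2=2\|s\|^2+q\le M$.

The first two cases give $r=0$. By a union bound, the third has probability at most $n2^np\delta$. The total squared input never exceeds $M$. Hence

$$J^*\le J_1:=M(1+n2^n).$$

*Small cost gives a winning strategy.* Assume $\delta\le1/2$. For $\sigma\in\{\pm1\}^n$, let $\Omega_\sigma$ be the event that every false literal is late and no true literal is suspect. These events are disjoint. Each has probability $p(1-\delta)^n\ge p2^{-n}$.

We couple the conditional laws of the delays given these events. Let $\omega$ consist of the following independent parts:

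- the window delays of the spine, conditioned on all its links being slow;
- for each literal, one version of the window delays on its paths, conditioned on all these links being slow;
- for each literal, a second version, conditioned on the literal not being suspect;
- all remaining delays, unconditioned.

Let $d^\sigma$ use the first version for false literals and the second for true ones. Then $d^\sigma$ has the law of $d$ given $\Omega_\sigma$. The windows of literals at levels $k$ and higher lie after time $(k-1)D$. So $s_k(d^\sigma)$ depends only on $\omega$ and $\sigma_{1:k-1}$.

For any admissible inputs, Lemma 4.2(3) gives

$$\Gamma\|r\|_2^2\ \ge\ J_2\;\mathbb E_\omega\sum_{\sigma:\,F(\sigma)\text{ false}}\Big(1+\sum_k\sigma_ks_k(d^\sigma)\Big)^2,\qquad J_2:=\frac{1}{\delta\,2^n(n+1)^2}.\tag{4}$$

Suppose that $\Gamma\|r\|_2^2<J_2$. Then the sum in (4) is less than $1$ for some $\omega$. Fix that $\omega$. Let the existential player choose $\sigma_k=1$ when $s_k(d^\sigma)\ge0$, and $\sigma_k=-1$ otherwise. This is a legal strategy. Every resulting play has $1+\sum_k\sigma_ks_k\ge1$, so it cannot appear in the sum. The strategy therefore wins. In particular, $J^*\ge J_2$ whenever $\Phi$ is false.

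*The gap.* We have $J_2/J_1\ge\theta^{-m}2^{-O(n+q)}$. Take $m=(n+q)^b$ for an integer $b\ge2/\eta$. Then $N^{1-\eta}=o(m)$ and $n+q=o(m)$. For all large formulas, $\delta\le 1/2$ and $J_2>2^{N^{1-\eta}}J_1$. The construction takes polynomial time. Together with Proposition 3.1, this proves part 1.

*Controller size.* Take a scheduled linear controller for the plant of Lemma 4.1. Its coefficients on a single noise sample, taken at the deadlines, are inputs for the deadline problem. Its average cost is at least the resulting $\Gamma\|r\|_2^2$. These inputs may also depend on delays before that sample. We include those delays in $\omega$, and (4) is unchanged.

Under the hypothesis of part 2, a true formula has such a controller with cost below $J_2$. Hard-wiring a suitable $\omega$ into its circuit gives a polynomial-size circuit for a winning strategy. So $\Phi$ is true if and only if some polynomial-size circuit wins against all universal moves. This is a $\Sigma_2^p$ condition. ∎

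### 4.3 Local delay information

Fix an integer $H\ge2$ and let $K=H+1$. The fourteen players are:

- the hub;
- two *triangles* $\{\alpha^i,\beta_0^i,\beta_1^i\}$, $i=1,2$;
- an *observer* $o_y$ for each of the six triangle players $y$;
- a *starter* $o$.

The random links are the six inside each triangle and the two from the hub to $\alpha^1$ and $\alpha^2$. Such a link is *fast* at time $t$ if its delay is $1$, and *slow* otherwise. The constant links are as follows.

| From | To | Delay |
|---|---|---|
| $y$ | $o_y$ | $K$ |
| the hub, and each player of the triangle not containing $y$ | $o_y$ | $1$ |
| $\alpha^1$ and $\alpha^2$ | $o$ | $1$ |
| each observer, and the starter | the hub | $2K$ |

The last row makes the network strongly connected and delivers nothing before time $2K$.

For $1\le t\le H$, the *view* $(y,t)$ is the delay information of $o_y$ at time $K+t$, when $o_y$ is always informed. It consists of what $y$ knew at time $t$ and what the other triangle knew at time $K+t-1>H$. An *input with view* $(y,t)$ is one owned by $o_y$ with deadline $K+t$. Conditional expectation given the view, written $P(y,t)$, is the orthogonal projection onto its admissible values.

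Write $\delta=\varepsilon^2/(1+\varepsilon^2)$. For a random link $(x,y)$, set

$$\psi(x,y,t)=\begin{cases}-\varepsilon&\text{if the link is fast at time }t,\\ 1/\varepsilon&\text{if it is slow.}\end{cases}$$

These variables are independent, with mean $0$ and variance $1$.

A *legal word* in a triangle is a sequence $\pi=\pi_1\cdots\pi_t$, $1\le t\le H$, with $\alpha$ in odd positions and $\beta_0$ or $\beta_1$ in even positions. Take $\pi_0$ to be the hub. For legal words $\pi$ and $\pi'$ in the first and second triangles, put

$$\chi_{\pi,\pi'}=\prod_s\psi(\pi_{s-1},\pi_s,s)\prod_s\psi(\pi'_{s-1},\pi'_s,s).$$

Distinct pairs of words involve distinct sets of factors, so these functions are orthonormal. The next lemma shows that an observer acts on the last letter of one word and leaves everything else intact.

**Lemma 4.3.** Let $\chi=\chi_{\pi,\pi'}$, where $\pi$ has length $t$ and last letter $x$.

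1. $P(z,t)\chi=0$ for each player $z\ne x$ of the first triangle.
2. If $t<H$, then $P(x,t+1)\chi=\chi$.
3. If $\pi y$ is legal and $\chi^+=\chi_{\pi y,\pi'}$, then $\chi-\varepsilon\chi^+$ is in the range of $P(y,t+1)$, and $\varepsilon\chi+\chi^+$ is in its kernel.

The same statements hold with the triangles exchanged.

*Proof.* See Appendix.

Let $\psi_i=\psi(\text{hub},\alpha^i,1)$, so that $\chi_{\alpha,\alpha}=\psi_1\psi_2$. Let $Z$ be the indicator that both hub links are slow at time $1$. At time $2$ the starter knows $\psi_1$ and $\psi_2$, and it is informed exactly when $Z=0$. We have

$$Z=\prod_{i=1}^2\Big(\delta+\sqrt{\delta(1-\delta)}\,\psi_i\Big).\tag{5}$$

**Proof of Theorem 3.2.**

*The machine.* Consider a deterministic machine with two stacks that hold legal words. Its control state records both stack heights. In a move it either pushes a prescribed letter on one stack, or pops one stack and passes to a state determined by the popped letter. The bottom letters are never popped. It starts in a non-accepting state $p_0$ with words $(\alpha,\alpha)$. Accepting states have no moves.

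Such a machine can simulate a polynomial-space Turing machine on a given input. It keeps the tape on the two sides of the head on its two stacks, storing a bit $j$ as $\beta_j\alpha$. Both $H$ and the number of control states are polynomial, so deciding acceptance is PSPACE-hard. The number $G$ of configurations is at most $2^H$ times the number of states.

Each push or pop instruction defines a *rule* $(p,p^+,i,y)$. Here stack $i$ has some height $t$ in state $p$ and height $t+1$ in state $p^+$. The rule joins each configuration in state $p$ to the one in state $p^+$ obtained by appending $y$ to stack $i$.

Let $\mathcal K$ be the component of the initial configuration in the resulting undirected graph. By determinism, the two ends of an edge either both lead to acceptance or both do not. So $\mathcal K$ contains an accepting configuration exactly when the machine accepts.

*The deadline problem.* Let $\varepsilon=2^{-m}$, $\Gamma=\varepsilon^{-6}$ and $\kappa=1/(\delta(1-\delta))$. The residual has one coordinate for each non-accepting state, and one more, denoted $*$. We set $\mathbf 1_p=0$ for accepting $p$. The target is $c=\mathbf 1_*/\varepsilon$. The inputs are:

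- for each rule, a *transfer* input with view $(y,t+1)$ and column $\mathbf 1_p+\mathbf 1_{p^+}/\varepsilon$;
- for each rule and each letter $x$ of triangle $i$ that is legal in position $t$, a *clearing* input with view $(x,t+1)$ and column $\mathbf 1_{p^+}$;
- an input of the starter with deadline $2$ and column $\mathbf 1_*/\varepsilon+\kappa\mathbf 1_{p_0}$;
- two further clearing inputs, with views $(\beta^1_0,1)$ and $(\beta^2_0,1)$ and column $\mathbf 1_{p_0}$.

*If the machine accepts.* Give the starter's input the admissible value $Z-1$. Coordinate $*$ becomes $Z/\varepsilon$, of norm $\delta/\varepsilon\le\varepsilon$.

By (5), $\kappa(Z-1)$ is $\psi_1\psi_2$ plus a function of $\psi_1$ plus a function of $\psi_2$. The view $(\beta_0^1,1)$ contains $\psi_2$, and the view $(\beta_0^2,1)$ contains $\psi_1$. The last two clearing inputs can therefore remove those two functions. This leaves $\chi_{\alpha,\alpha}$ in coordinate $p_0$.

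Now follow the accepting run. For a push from words with function $\chi$ to words with function $\chi^+$, add $-(\chi-\varepsilon\chi^+)$ to the rule's transfer input. Add $\chi/\varepsilon$ to its clearing input for the last letter before the push. Both additions are admissible by Lemma 4.3. The residual changes by

$$-\chi\,\mathbf 1_p+\chi^+\mathbf 1_{p^+}+\varepsilon\chi^+\mathbf 1_p .$$

For a pop, add the negatives of the same quantities.

The first two terms telescope along the run, which has at most $G$ moves and ends in a state with $\mathbf 1_p=0$. Thus $\|r\|_2\le\varepsilon(G+1)$. The inputs have total norm $O(G/\varepsilon^2)$. Hence

$$J^*=O(G^2\varepsilon^{-4}).\tag{6}$$

*If the machine does not accept.* Define a random vector $\lambda$ by

$$\lambda_p=\sum_{(p,\pi,\pi')\in\mathcal K}\chi_{\pi,\pi'},\qquad \lambda_*=-\varepsilon\kappa\,\psi_1\psi_2(1-Z).$$

The sum is empty for accepting $p$, which agrees with the convention $\mathbf 1_p=0$. We check that $h_\nu^\top\lambda$ is orthogonal to every admissible value of $u_\nu$.

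- For a transfer input, $h_\nu^\top\lambda=\lambda_p+\lambda_{p^+}/\varepsilon$. Since $\mathcal K$ is a component, its configurations in state $p$ pair off with those in state $p^+$ whose stack $i$ ends in $y$. Each pair contributes $\chi+\chi^+/\varepsilon$, which is in the kernel of $P(y,t+1)$ by Lemma 4.3(3). The remaining configurations in state $p^+$ end in another letter, and Lemma 4.3(1) applies to them.
- For a clearing input with view $(x,s)$, every word of $x$'s triangle that occurs in $h_\nu^\top\lambda$ has length $s$ and ends in a letter other than $x$. Lemma 4.3(1) applies again.
- For the starter, $\lambda_{p_0}=\psi_1\psi_2$, so $h_\nu^\top\lambda=\kappa\psi_1\psi_2Z$. This vanishes whenever the starter is informed.

Consequently, for all admissible inputs,

$$\langle\lambda,r\rangle=\langle\lambda,c\rangle=\kappa\,\mathbb E[\psi_1\psi_2Z]=\kappa\delta^2/\varepsilon^2=1 .$$

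For $\varepsilon\le1/2$ we also have

$$\|\lambda_*\|_2^2=\varepsilon^2\kappa^2\big(1-(1-\delta)^2\big)\le2(1+\varepsilon^2)^3\le4 .$$

Orthonormality gives $\|\lambda\|_2^2\le G+4$. By the Cauchy–Schwarz inequality,

$$J^*\ge\varepsilon^{-6}/(G+4).\tag{7}$$

The ratio of (7) to (6) is at least $4^m/O(G^3)$. The instance size is at most $m$ times a polynomial in the length of the Turing machine's input, and $\log G$ is polynomial in that length. Taking $m$ to be a sufficiently large polynomial makes the ratio exceed $2^{S^{1-\eta}}$. ∎

### 4.4 Fair coins

**Proof of Theorem 3.3.** Use the same network with $\varepsilon=1$, so that $\delta=1/2$. Lemma 4.3 shows that polynomials in the projections perform the stack operations exactly.

- The reflection $I-2P(y,t+1)$ exchanges $\chi$ and $\chi^+$. It thus pushes any legal letter, and pops the letter $\alpha$.
- On a stack of even height $t+1$, the operator $P(\alpha,t+1)\big(I-2P(\beta_j,t+1)\big)$ pops the last letter if it is $\beta_j$, and returns zero otherwise.

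Let $P_o$ be the orthogonal projection onto the admissible inputs of the starter at deadline $2$. Then $(I-P_o)1=Z$, and (5) gives

$$\chi_{\alpha,\alpha}=4\big(I-P(\beta^1_0,1)\big)\big(I-P(\beta^2_0,1)\big)(I-P_o)\,1 .\tag{8}$$

The identity is also available as a projection. At time $4K$ the hub knows everything on which the other inputs depend. Its projection therefore acts as $I$ on all the functions involved.

Any value of a #P function is the number $Y$ of runs of a nondeterministic two-stack machine, of a fixed polynomial length, from $(p_0,\alpha,\alpha)$ to $(p_f,\alpha,\alpha)$ for a final state $p_f$. Unroll its control in time and replace each move by its operator. Put the operator in (8) at the start and its adjoint at the end.

After expanding, we obtain a layered graph of polynomial size, with layers $0,\dots,L$, a source and a sink. Each edge $\nu$ carries a bounded integer $\gamma_\nu$ and one of the projections, $P_\nu$. By orthonormality,

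$$Y=\sum_{\text{paths }\nu_1,\dots,\nu_L}\gamma_{\nu_1}\cdots\gamma_{\nu_L}\,\big\langle1,P_{\nu_L}\cdots P_{\nu_1}1\big\rangle .$$

Form a deadline problem with one coordinate for each node. For each edge $\nu$ from $p$ to $p'$, take an input ranging over the range of $P_\nu$, with column $h_\nu=\mathbf 1_p+\gamma_\nu\mathbf 1_{p'}$. Put

$$\mathcal M=\sum_\nu h_\nu h_\nu^\top\otimes P_\nu,\qquad\Lambda=\sum_\nu\|h_\nu\|^2\ge\|\mathcal M\| .$$

Solving the least-squares problem (2) gives the value

$$J(c)=\Gamma\,\big\langle c,(I+\Gamma\mathcal M)^{-1}c\big\rangle .$$

The operator $\mathcal M$ couples only equal or adjacent layers. Hence $\langle\mathbf 1_{\rm sink},\mathcal M^k\mathbf 1_{\rm source}\rangle$ is zero for $k<L$, and equals $Y$ for $k=L$.

Take $\Gamma=1/(8\Lambda^{L+1})$ and $c_\pm=\mathbf 1_{\rm source}\pm\mathbf 1_{\rm sink}$. The Neumann series gives

$$\left|\frac{J(c_+)-J(c_-)}{4\Gamma(-\Gamma)^L}-Y\right|\le\frac{\Gamma\Lambda^{L+1}}{1-\Gamma\Lambda}\le\frac14 .$$

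Two evaluations of the optimal cost thus determine $Y$. The zero input costs $\Gamma\|c\|^2\le(1+\Gamma\Lambda)J(c)\le2J(c)$. ∎

## 5. Conclusion

Partial nestedness keeps LQR state feedback convex under varying delay, but does not keep it tractable. With acknowledgments, the problem is polynomial for each fixed number of players. It becomes PSPACE-complete as that number grows, under any non-degenerate, finitely supported rational delay law. Without acknowledgments, fourteen players already make it PSPACE-hard when the lag probability is part of the input. Efficient general methods must therefore restrict the plant or the network, or accept a large worst-case loss.

We have not determined the least number of players for which the local model is hard. We have also given no upper bound for computing its exact cost. There the obstacle is that delays after time $T$ still affect who knows about earlier delays, so the argument of Proposition 3.1 does not reduce the problem to a finite horizon.

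## Appendix A. Proofs

**Proof of Lemma 3.1.** Let $\mathcal C=\{(j,s):(j,s)\rightsquigarrow(i,t)\}$. Exploring backwards from $(i,t)$ shows that $\mathcal D^i_t$ determines $\mathcal C$.

If $(j,s)\in\mathcal C$, then $\mathcal C$ contains $(j,s-1)$ and each $(l,s-D^{lj})$ whose time is nonnegative. It also contains the entire past of $(j,s-1)$. Thus player $i$ has all the information behind every input that affects its observations, which is partial nestedness.

By (1) and induction on time, for a fixed policy and given $\mathcal D^i_t$, the states and the noises indexed by $\mathcal C$ determine each other. We may therefore regard $u^i_t$ as an arbitrary function of $\mathcal D^i_t$ and those noises.

Write $w^i_s=\sum_ff\xi^{i,f}_s$ with independent standard Gaussians. Take a policy of finite cost, and for $\xi=\xi_s^{i,f}$ put

$$\zeta_t=\mathbb E[x_{s+t}\xi\mid d_{s+1:\infty}],\qquad\varphi_t=\mathbb E[u_{s+t}\xi\mid d_{s+1:\infty}].$$

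Then $\zeta_0=f$ and $\zeta_{t+1}=A\zeta_t+B\varphi_t$. The vector $\varphi_t^j$ vanishes unless $(i,s)\rightsquigarrow(j,s+t)$. It depends only on the part of $\mathcal D^j_{s+t}$ after time $s$, since the backward exploration of that part uses no earlier delay. So $\varphi$ is a response, shifted by $s$.

Apply Bessel's inequality conditionally on all the delays, and then Jensen's inequality. The expected cost of the first $L$ steps is at least

$$\sum_{s<L}\sum_{i,f}v_i^{L-s}(f),$$

where $v_i^L(f)$ is the least cost of a response over $L$ steps.

The value $v_i(f)$ is finite, because one may wait until time $T$ and then use the centralized gain. Since $R\succ0$, the minimizers for $v_i^L(f)$ are bounded at each time. Each $\varphi_t$ lies in a finite-dimensional space. A diagonal subsequence therefore converges to a response of cost at most $\lim_Lv^L_i(f)$.

It follows that $v_i^L(f)\uparrow v_i(f)$, that the infimum is attained, and that $J^*\ge\sum_{i,f}v_i(f)$. Conversely, multiply each $\xi^{i,f}_s$ by an optimal response shifted by $s$, and sum. This policy is admissible, and by independence its average cost is $\sum_{i,f}v_i(f)$. ∎

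**Proof of Proposition 3.1.** Fix a source. Let $\tau_j\le T$ be the first time at which $j$ is informed, and let $\bar\tau_j$ be this time under the largest delays. Since $\tau\le\bar\tau$, we have $J^*\le\bar J$.

Consider the event that, on every link $(j,l)$,

$$d^{jl}_{\bar\tau_j+a}>a\qquad\text{for }1\le a<D^{jl}.$$

It has probability $\prod\theta^{jl}$. On this event, induction on time gives $\tau=\bar\tau$. Every realization of a response on this event is then feasible for the constant-delay problem. This proves part 1.

In the global model, let $\tau^t$ record the arrival times that are at most $t$. An uninformed player $l$ becomes informed at time $t+1$ exactly when $d^{jl}_{t+1}\le t+1-\tau_j$ for some informed in-neighbor $j$. Hence $d_{1:t}$ and $\tau$ are conditionally independent given $\tau^t$.

Replace $\varphi_t$ by $\mathbb E[\varphi_t\mid\tau]=\mathbb E[\varphi_t\mid\tau^t]$. This preserves admissibility and, by Jensen's inequality, does not increase the cost. From time $T$ on, the centralized gain is admissible and optimal, with cost $\zeta_T^\top X\zeta_T$.

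So $v_i(f)$ is the minimum of a strictly convex quadratic function. Its variables are the inputs of the informed players, indexed by $t<T$ and by the values of $\tau^t$ of positive probability. The vector $\tau$ takes at most $(T+1)^N$ values, and only one if delays are constant. The probability of each value is a product of explicit one-step factors. The minimum is a quadratic form in $f$, so its sum over $f$ is a trace against $W^i$. Gaussian elimination gives the stated time bounds.

In general, the entries of this form are ratios of determinants of exponential order, whose own entries are computable in polynomial space. Integer determinants are computable in space polylogarithmic in their input length (Berkowitz, 1984; Borodin, 1977). This gives the PSPACE bound. ∎

**Proof of Lemma 4.1.** Let $t_*=1+\max_\nu t_\nu$. Feed input $\nu$ into a shift register of length $t_*-t_\nu$ in the subsystem of its owner. Feed a unit-variance scalar noise into a register of length $t_*+1$ at the hub. Players without inputs get a scalar state with zero dynamics and an input with no effect.

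At time $t+t_*$, the last cell of the noise register holds $w_t$. The last cell of register $\nu$ holds the input applied at time $t+t_\nu$. Let $z$ be $c$ times the former cell, plus the sum of $h_\nu$ times the latter cells. Define $Q$ by $x^\top Qx=\Gamma\|z\|^2$, and take $R=I$. The instance is elementary, and nilpotence gives stabilizability and detectability.

In any response, $z_{t_*}$ is the residual $r$ formed from the inputs at their deadlines. Setting all other inputs to zero makes $z_t=0$ for $t\ne t_*$. Lemma 3.1 now identifies $J^*$ with (2).

Finally, each input sample affects exactly one $z_t$, and the initial state affects none after time $t_*$. The centralized problem is thus a rational least-squares problem of polynomial size, which yields $X$. ∎

**Proof of Lemma 4.2.**

(1) Fix a winning strategy, and let $\sigma_k^*$ be its move given $\sigma_{1:k-1}$. Put $b_k=1+\sum_{l\le k}\sigma_ls_l$, and bet $s_k=\sigma_k^*b_{k-1}$ at existential levels. At such a level, $b_k=2b_{k-1}$ if $\sigma_k=\sigma_k^*$, and $b_k=0$ otherwise. Hence $|s_k|,|b_k|\le2^n$, and $b_n\ne0$ implies that $F(\sigma)$ is true.

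Take $g_k=\sigma_ks_k\mathbf 1_0$, so that $a=(b_n,s_1,\dots,s_n)$, and take $y_{(k,\sigma_k)}=2g_k$. If $b_n\neq0$, set $v_{C,\ell}=b_n$ for one true literal in each clause. Set all other inputs to zero. Then $r=0$, and the total squared input is at most $(6n+q)4^n$.

(2) At the given level $k$, take $g_k=y_{(k,1)}=y_{(k,-1)}=-(1,s_1,\dots,s_n)$. Set all remaining inputs other than the bets to zero. Then $a=0$ and $r=0$. The total squared input is $4\|s\|^2+3\le M$.

(3) Put $\rho_k=r_{k,\sigma_k}$. By hypothesis, $\rho_k=g_k-\sigma_ka_k\mathbf 1_0$, and some clause $C$ has $r_C=a_0$. Substituting into the definition of $a$ gives

$$a_j=s_j+\sum_k\rho_{k,j}\quad(j\ge1),\qquad a_0=1+\sum_k\sigma_ka_k+\sum_k\rho_{k,0}.$$

Therefore

$$1+\sum_j\sigma_js_j=r_C-\sum_k\rho_{k,0}-\sum_{j\ge1}\sum_k\sigma_j\rho_{k,j}.$$

The right side is a signed sum of $1+n+n^2$ distinct entries of $r$. The Cauchy–Schwarz inequality gives the claim. ∎

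**Proof of Lemma 4.3.** Say that a delay is *observed* by the player at the receiving end of its link. Let $z$ be in the first triangle. The view $(z,s)$ contains every delay observed in the second triangle up to time $H$, and so contains all factors of $\chi$ that come from $\pi'$.

Within the first triangle all delays are $1$ or $2$. The view therefore contains exactly:

- the delays observed by $z$ up to time $s$;
- the delays observed by the other two players up to time $s-2$;
- the delays observed by $x\ne z$ at time $s-1$, if the link $(x,z)$ is fast at time $s$.

(1) The last factor from $\pi$ is observed by $x$ at time $t$. It is independent of the view $(z,t)$ and the other factors taken together, and it has mean zero.

(2) The view $(x,t+1)$ contains that last factor. It also contains all the earlier ones, which are observed by time $t-1$.

(3) Let $U$ be the indicator that $(x,y)$ is fast at time $t+1$. It is part of the view $(y,t+1)$. By the definition of $\psi$,

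$$\chi-\varepsilon\chi^+=(1+\varepsilon^2)\,U\chi,\qquad\varepsilon\chi+\chi^+=(\varepsilon+\varepsilon^{-1})(1-U)\chi .$$

When $U=1$, the view contains every factor of $\chi$, so the first function is in the range. For any function $u$ of the view, $(1-U)u$ does not depend on the last factor from $\pi$. That factor has mean zero, so $\langle u,(1-U)\chi\rangle=0$. The second function is therefore in the kernel. ∎
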